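# Asymmetric Bargaining Converges for Almost All Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

AuxiNash trains a main task together with auxiliary tasks by following a weighted Nash bargaining direction, with task preferences that change during training. Its nonconvex theory leaves two questions: (i) whether the parameters converge, rather than only a subsequence, and (ii) whether the worst-case count of $\varepsilon^{-2}$ iterations is typical. We answer both for almost every choice of $L$-smooth losses with bounded sublevel sets, uniformly over all preference sequences. With the original step size, the whole sequence converges to a Pareto stationary point and has finite $q$-variation for every $q>2$. The threshold $2$ is sharp. With a simple cap on the step, and at least $2K-3$ parameters for $K$ tasks, all but $\exp(O((\log\log\frac1\varepsilon)^2))$ iterates are $\varepsilon$-stationary. Without the cap, $\Omega(\varepsilon^{-2})$ iterations can be needed on an open set of problems. The restriction to almost every problem is necessary: the original method can fail to converge on convex semialgebraic losses.

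## 1. Introduction

Auxiliary tasks can help a model trained on little data, but their gradients must be balanced against that of the main task. Shamsian et al. (2023) treat each update as an asymmetric bargaining game. Their method, AuxiNash, assigns each task a preference and learns these preferences along with the model. Their main theorem states that, however the preferences change, the losses converge and a subsequence of the parameters tends to a Pareto stationary point.

Later work removed the assumption of linearly independent gradients and obtained $O(\varepsilon^{-2})$ iteration bounds (Hu et al., 2026; Zhao, 2026). This order is optimal in the worst case. These results still allow the parameters to wander forever along the stationary set.

Two features make such wandering hard to exclude. First, Pareto stationary points typically form a continuum, and perturbing the losses does not isolate them. Second, the AuxiNash step may increase individual losses, and changing preferences can sustain oscillations of infinite total length. Arguments that bound the length of the trajectory therefore cannot apply.

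Here we study instead the nearly stationary points that share a loss vector. After an arbitrarily small random perturbation, they fit into polylogarithmically many small balls, at every scale and for every loss vector at once. This property concerns only the losses, so it controls all preference sequences simultaneously.

**Contributions:** (1) We prove that the unchanged AuxiNash iteration converges as a whole sequence for almost all smooth losses, with a sharp variation threshold. (2) We show that capping its step lowers the iteration count from $O(\varepsilon^{-2})$ to $\varepsilon^{-o(1)}$ for almost all such losses, when there are at least $2K-3$ parameters. (3) We give examples showing that neither the cap nor the words "almost all" can be dropped.

## 2. Related Work

**Bargaining between tasks.** Navon et al. (2022) introduced the symmetric method, Nash-MTL. With a step that decreases every loss, they show subsequential convergence, and convergence of the whole sequence for convex losses. Shamsian et al. (2023) allow varying preferences and use a step that decreases the mean loss. The closest later results are those of Hu et al. (2026), who prove the $O(\varepsilon^{-2})$ bound for all non-conflicting convex combinations of gradients, and Zhao (2026), who treats unequal weights and inexact solvers. The matching lower bound of Carmon et al. (2020) uses a different function for each $\varepsilon$.

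**Convergence of iterates.** For one objective, Łojasiewicz inequalities give convergence through finite length (Absil et al., 2005; Attouch et al., 2013). Section 6 shows that this conclusion fails for AuxiNash. The examples there draw on edge-of-stability oscillations (Cohen et al., 2021) and on nonconvergent paths of minimizers (Bolte & Pauwels, 2022).

**Generic and smoothed analysis.** Our notion of "almost every" follows prevalence (Hunt et al., 1992) and smoothed analysis (Spielman & Teng, 2004). Cortild & Cartis (2026) analyze gradient descent under random quadratic terms that make the objective strongly convex. Our perturbation does not convexify the losses. Lemma A.2 is a Lipschitz version of a known generic rank condition (Hamada et al., 2020), and Proposition 5.5 adapts the generic projection idea of Mather (1973). Our covering estimate combines the parametrization of Minty (1962) with a moment argument in the style of local nondeterminism (Berman, 1973).

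## 3. Background

### 3.1 Pareto Stationarity

Let $\ell=(\ell_1,\dots,\ell_K)$, with $K\ge2$, be differentiable losses on $\mathbb R^d$, and let $\mathcal L=\frac1K\sum_i\ell_i$. Write $G(\theta)$ for the matrix with columns $g_i=\nabla\ell_i(\theta)$, and $\mathcal S$ for the probability simplex. Define
$$\gamma(\theta)=\min_{\lambda\in\mathcal S}\|G(\theta)\lambda\|.$$
A point is *Pareto stationary* if $\gamma(\theta)=0$, and *$\varepsilon$-stationary* if $\gamma(\theta)\le\varepsilon$.

### 3.2 The AuxiNash Update

A *preference* is a vector $p\in\mathcal S$ with positive entries. Given $p_t$, AuxiNash finds the positive solution of $G^\top G\alpha_t=p_t/\alpha_t$ at $\theta_t$ and sets
$$\theta_{t+1}=\theta_t-\mu_t\Delta\theta_t,\qquad \Delta\theta_t=G\alpha_t,\qquad \mu_t=\frac1{KL}\sum_i\frac{p_{i,t}}{\alpha_{i,t}}.\tag{1}$$
The run stays fixed once it reaches a Pareto stationary point.

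Theorem 5.4 of Shamsian et al. (2023) assumes $L$-smooth losses with bounded sublevel sets. It also assumes linearly independent gradients at every nonstationary iterate and accumulation point. It concludes that a subsequence tends to a Pareto stationary point $\theta^*$ and that $\ell(\theta_t)\to\ell(\theta^*)$.

## 4. Bargaining under Arbitrary Preferences

We first describe the directions that preferences can produce, and then define the perturbation.

### 4.1 Directions and Step Sizes

For a positive solution $\alpha$, put
$$\lambda=\frac{\alpha}{\|\alpha\|_1},\qquad r=\|G\lambda\|,\qquad u_i=g_i^\top\Delta\theta=\frac{p_i}{\alpha_i},\qquad \bar u=\frac1K\sum_iu_i .$$
The following facts are known (see Zhao, 2026, Section 3).

**Claim 4.1.** *(a) If $\gamma(\theta)>0$, the positive solution exists, is unique, and is continuous in $p$. Moreover,*
$$\Delta\theta=G\lambda/r,\qquad u_i=rp_i/\lambda_i,\qquad \gamma(\theta)\le r=\textstyle\sum_i\lambda_iu_i\le K\bar u.$$
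*(b) Every positive $\lambda\in\mathcal S$ with $G^\top G\lambda>0$ entrywise arises from some preference.*

*Proof.* The solutions are the critical points of $\frac12\|G\alpha\|^2-\sum_ip_i\log\alpha_i$. This function has a positive definite Hessian. Since $\|G\alpha\|\ge\gamma\|\alpha\|_1$, its sublevel sets are compact in the open orthant. This gives existence and uniqueness, and the implicit function theorem gives continuity. The identities follow from $\|G\alpha\|^2=\sum_ip_i=1$.

In (b), the hypothesis forces $\gamma>0$. Take $\alpha=\lambda/r$ and $p_i=\lambda_ig_i^\top G\lambda/r^2$. ∎

The *original step* in (1) is $\mu_t=\bar u_t/L$. The *capped step* is
$$\mu_t=\min\{\bar u_t,r_t\}/L.\tag{2}$$
It needs no extra gradient evaluations. We call a run *admissible* if its preferences are arbitrary and its steps satisfy
$$\frac{r_t}{KL}\le\mu_t\le\frac{\bar u_t}{L}.$$
Both step sizes give admissible runs. After a run halts, we set $r_t=\mu_t=0$.

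### 4.2 Perturbing the Losses

Fix a smooth function $\chi$ that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. Let the vectors $a_{j,m}$ be independent and uniform on $[-1,1]^d$, and define
$$R(\theta)=\sum_{j\ge0}\frac{4^{-j}}{(j+1)^2}\sum_{m\in\mathbb Z^d}\chi(2^j\theta-m)\,a_{j,m}^\top(2^j\theta-m).$$
This is a form of multiscale gradient noise (Perlin, 1985). At most $4^d$ terms of each level contribute at any point. The series and its first two derivatives therefore converge uniformly, and $\|R\|_{C^2}$ is bounded by a deterministic constant.

Given losses $f_1,\dots,f_K$ and $\sigma>0$, take independent copies $R_0,\dots,R_K$ of $R$ and set
$$\ell_i=f_i+\sigma(R_0+R_i).\tag{3}$$
The perturbation is drawn once, before training. It changes values and gradients by $O(\sigma)$ everywhere, and the smoothness constant by $O(\sigma)$.

## 5. Analysis

We keep the smoothness and sublevel-set hypotheses of Shamsian et al. (2023), on the domain $\mathbb R^d$, and drop linear independence.

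**Assumption 5.1.** Each loss has bounded sublevel sets and an $L$-Lipschitz gradient.

The next proposition recovers their conclusion. Its stationarity bound follows the argument of Hu et al. (2026), and we include it as a baseline.

**Proposition 5.2.** *Under Assumption 5.1, every admissible run is bounded, its loss vector converges, and*
$$\sum_t\gamma(\theta_t)^2\le\sum_tr_t^2\le2K^2L\,\big(\mathcal L(\theta_0)-\min\mathcal L\big).$$
*In particular, every accumulation point is Pareto stationary.*

We say that a property holds for **almost all losses** if, for every $f$ satisfying Assumption 5.1 and every $\sigma>0$, it holds with probability one for the losses (3). These losses again satisfy Assumption 5.1, and $L$ denotes any valid smoothness constant for them.

**Theorem 5.3.** *For almost all losses, the following holds. For every level $v$ there is a constant $C$ such that every admissible run with $\mathcal L(\theta_0)\le v$ satisfies, for all $s<t$,*
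$$\|\theta_s-\theta_t\|\le C\sqrt D\,\log^{2d+2}(e+1/D),\qquad D=\mathcal L(\theta_s)-\mathcal L(\theta_t),\tag{4}$$
*where the right side is zero if $D=0$. Consequently, the whole sequence converges to a Pareto stationary point. For every $q>2$ there is a constant $C_q$, common to all these runs, such that*
$$\sup_{t_0<t_1<\cdots}\ \sum_k\|\theta_{t_{k+1}}-\theta_{t_k}\|^q\le C_q .$$

This applies to (1) exactly as stated. The exceptional null set does not depend on the initial point or on the preferences. The preferences may therefore be learned from the perturbed losses, or chosen by an adversary who knows them.

**Theorem 5.4.** *Let $d\ge2K-3$. For almost all losses and every level $v$, there is a constant $C$ such that every run with the capped step (2), arbitrary preferences and $\mathcal L(\theta_0)\le v$ satisfies*
$$\#\{t:\gamma(\theta_t)>\varepsilon\}\le\exp\!\big(C(\log\log\tfrac1\varepsilon)^2\big)\qquad\text{for all }0<\varepsilon\le\tfrac1{16}.$$
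*Moreover, $\sum_t\|\theta_{t+1}-\theta_t\|\le C$.*

Thus $\min_{t\le T}\gamma(\theta_t)$ decays faster than every power of $T$, where the general bound is $O(T^{-1/2})$. The estimate needs no lower bound on the preferences, and it includes runs that start near saddle points.

For structured losses, a linear perturbation is enough for the qualitative conclusion.

**Proposition 5.5.** *Let $f_1,\dots,f_K$ be $C^1$ and definable in an o-minimal expansion of the real field, for instance semialgebraic. For Lebesgue-almost every $(a_1,\dots,a_K)\in(\mathbb R^d)^K$, if the losses $\ell_i=f_i+a_i^\top\theta$ satisfy Assumption 5.1, then every admissible run converges.*

The proofs are in Appendix A.

## 6. Illustrative Examples

Both examples use the original step with $L=2$. They are verified in Appendix B.

### 6.1 Preferences Can Prescribe the Rate

Let $K=d=2$ and $\theta=(x,h)$, with
$$f_1=\tfrac12\big((x-1)^2+h^2\big),\qquad f_2=\tfrac12\big((x+1)^2+h^2\big).$$

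**Proposition 6.1.** *There is $\kappa>0$ with the following property. Let $\|\ell_i-f_i\|_{C^2}\le\kappa$ for $i=1,2$. Let $\varepsilon_t>0$ satisfy $\frac12\le\varepsilon_{t+1}/\varepsilon_t\le\frac32$ and $\sum_t\varepsilon_t^2\le\kappa^2$. Then some run of (1) starting in $[-1,1]^2$ has $\gamma(\theta_t)=\varepsilon_t$ for all $t$.*

Here $\mu_t\ge\varepsilon_t/4$. The choice $\varepsilon_t=c/(\sqrt{t+3}\,\log(t+3))$ gives $\sum_t\mu_t^q=\infty$ for every $q<2$. Holding $\varepsilon_t=2\varepsilon$ for $\lfloor c\varepsilon^{-2}\rfloor$ steps, and then halving it at each step, gives $\Omega(\varepsilon^{-2})$ iterations.

For small $\sigma$, both conclusions hold for every realization of (3). Hence the threshold in Theorem 5.3 is sharp, and Theorem 5.4 is false for the original step.

### 6.2 Convexity Does Not Ensure Convergence

**Proposition 6.2.** *There are three convex semialgebraic losses on $\mathbb R^4$ satisfying Assumption 5.1 for which a run of (1) does not converge. This run also satisfies the linear independence assumption of Shamsian et al. (2023).*

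The exceptional set in Theorem 5.3 is therefore nonempty. The example also shows that the convex convergence theorem for Nash-MTL does not extend to (1).

## 7. Limitations

Theorems 5.3 and 5.4 concern the perturbed losses. For the unperturbed ones, the limit is only guaranteed to be $O(\sigma)$-stationary. The constants depend on the realization, and our estimates of them grow at least exponentially with $d$. The theorems thus describe high-accuracy behavior on a fixed problem, and they do not conflict with worst-case lower bounds. We assume exact gradients and make no claim about validation performance.

## 8. Conclusion and Future Work

For almost all smooth losses, the subsequence in the AuxiNash guarantee can be replaced by the whole sequence, whatever the preferences do. The preferences can still slow the original method to its worst-case rate, and capping the step prevents this. Three questions remain open: the endpoint $q=2$, the capped method when $d<2K-3$, and whether Theorem 5.4 holds with a polylogarithmic bound.

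## A. Proofs

Write $\Lambda(\delta)=\log^{2d+2}(e+1/\delta)$. This function is decreasing and at least $1$. Constants $C$ may change from line to line.

### A.1 Proof of Proposition 5.2

Smoothness and $\|\Delta\theta_t\|=1$ give
$$\big|\ell_i(\theta_t)-\ell_i(\theta_{t+1})-\mu_tu_{i,t}\big|\le\tfrac L2\mu_t^2.\tag{5}$$
Let $D_t=\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})$. Averaging (5) and using $L\mu_t\le\bar u_t$ gives $D_t\ge\mu_t\bar u_t/2$. Since $0\le u_{i,t}\le K\bar u_t$, admissibility now yields
$$\tfrac L2\mu_t^2\le D_t,\qquad \|\ell(\theta_t)-\ell(\theta_{t+1})\|_\infty\le(2K+1)D_t,\qquad \gamma(\theta_t)\le r_t\le KL\mu_t.\tag{6}$$
Each loss is continuous and coercive, so $\mathcal L$ has compact sublevel sets and attains its minimum. The run stays in one such set, and $\sum_tD_t\le\mathcal L(\theta_0)-\min\mathcal L$. The assertions follow from (6) and the continuity of $\gamma$. ∎

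### A.2 Covering the Nearly Stationary Points

For a nonempty set $I$ of tasks, let $\gamma_I$ be the stationarity measure of the losses in $I$. It is $L$-Lipschitz and at least $\gamma$. Put $\operatorname{osc}_I(y)=\max_{i\in I}y_i-\min_{i\in I}y_i$. Given a compact set $Q$, define
$$Z_I(y,\delta)=\{\theta\in Q:\ \gamma_I(\theta)\le\delta,\ \operatorname{osc}_I(\ell(\theta)-y)\le\delta^2\}.$$

**Lemma A.1.** *For almost all losses and every compact $Q$, there is $C$ such that, for all $I$, $y\in\mathbb R^K$ and $\delta>0$, the set $Z_I(y,\delta)$ is covered by $C\Lambda(\delta)$ balls of radius $\delta$.*

*Proof.* It suffices to treat one set $I$ and one closed ball $Q$ of integer radius about the origin. The property is a Borel condition on $\ell$, since it can be stated through separated subsets at dyadic scales. We may therefore condition on $R_1,\dots,R_K$ and absorb them into $f$.

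So assume $\ell_i=f_i+\sigma R$, with $f_i$ deterministic and $L_0$-smooth. Until Step 4, all constants are deterministic and independent of $y$ and $n$. Fix $y$ and $\delta=2^{-n}$ with $n\ge1$.

**Step 1: a deterministic family of candidates.** Let
$$\Gamma=\big\{(\theta,\xi):\ \theta\in Q,\ \operatorname{osc}_I(f(\theta)-y)\le2\delta^2,\ \xi\in\operatorname{conv}\{\nabla f_i(\theta):i\in I\}\big\}.$$
Take $(\theta,\xi),(\theta',\xi')\in\Gamma$, with convex weights $\lambda,\lambda'$. Apply the smoothness inequality to $\lambda^\top f$ at $\theta$ and to $\lambda'^\top f$ at $\theta'$, and add. This gives
$$
\begin{aligned}
-(\xi-\xi')^\top(\theta-\theta')&\le(\lambda-\lambda')^\top\big(f(\theta')-f(\theta)\big)+L_0\|\theta-\theta'\|^2\\
&\le4\delta^2+L_0\|\theta-\theta'\|^2 .
\end{aligned}
$$
Set $z=\xi+(L_0+1)\theta$, and define $z'$ likewise. Then $(z-z')^\top(\theta-\theta')\ge\|\theta-\theta'\|^2-4\delta^2$. Hence $\|\theta-\theta'\|\le\|z-z'\|+2\delta$, and
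$$\|\theta-\theta'\|+\|\xi-\xi'\|\le C(\|z-z'\|+\delta).\tag{7}$$

Divide $\mathbb R^d$ into grid cubes of side $\delta$. For each cube $\omega$ meeting $z(\Gamma)$, choose $(\theta_\omega,\xi_\omega)\in\Gamma$ with $z_\omega\in\omega$. There are at most $C\delta^{-d}$ such cubes. Call $\omega$ *active* if
$$\|\xi_\omega+\sigma\nabla R(\theta_\omega)\|\le C_1\delta,$$
and let $N$ be the number of active cubes.

Suppose $\theta\in Q$ has $\gamma_I(\theta)\le\delta$ and $\operatorname{osc}_I(\ell(\theta)-y)\le2\delta^2$. The common term $\sigma R$ does not affect the oscillation. So there is $\xi$ with $(\theta,\xi)\in\Gamma$ and $\|\xi+\sigma\nabla R(\theta)\|\le\delta$. Let $\omega$ be the cube containing the corresponding $z$. By (7), $\|\theta-\theta_\omega\|\le C\delta$. Since $\nabla R$ has a deterministic Lipschitz constant, $\omega$ is active if $C_1$ is large enough. Thus $CN$ balls of radius $\delta$ cover all such $\theta$.

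The same Lipschitz bound shows that any two active cubes satisfy
$$\|z_\omega-z_{\omega'}\|\le C(\|\theta_\omega-\theta_{\omega'}\|+\delta).\tag{8}$$

**Step 2: the probability of being active.** For a level $j$, let $m$ be a lattice point nearest to $2^j\theta_\omega$. The coefficient $a_{j,m}$ enters $\nabla R(\theta_\omega)$ as the summand $2^{-j}(j+1)^{-2}a_{j,m}$. Therefore
$$\Pr(\omega\text{ active}\mid\text{all other coefficients})\le C\big(\delta\,2^j(j+1)^2\big)^d.\tag{9}$$
This coefficient does not affect $\nabla R$ at distance $3\sqrt d\,2^{-j}$ or more from $\theta_\omega$. Taking $j=0$ in (9) gives $\mathbb EN\le C$.

**Step 3: higher moments.** Fix cubes $\omega_1,\dots,\omega_k$, with repetitions allowed, and let $A$ be the event that all of them are active. Consider the cubes $\omega$ with $\Pr(A,\ \omega\text{ active})>0$, and put $\rho_\omega=\min_i\|\theta_\omega-\theta_{\omega_i}\|$. By (8), for each $l\ge0$ at most $Ck2^{ld}$ of these cubes have $\rho_\omega\le2^l\delta$.

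For those with $\rho_\omega\le\delta$, we bound the probability by $\Pr(A)$. Any other cube has $2^{l-1}\delta<\rho_\omega\le2^l\delta$ for some $1\le l\le Cn$. Let $j\ge0$ be the least integer with $3\sqrt d\,2^{-j}\le\rho_\omega$. Since $\delta<\rho_\omega\le\operatorname{diam}Q$, we have $2^j\le C/\rho_\omega$ and $j+1\le Cn$. The event $A$ does not depend on the coefficient used in (9), so
$$\Pr(A,\ \omega\text{ active})\le C2^{-ld}n^{2d}\Pr(A).$$
Summing over $\omega$, and then over $\omega_1,\dots,\omega_k$, gives $\mathbb EN^{k+1}\le Ckn^{2d+1}\,\mathbb EN^k$. Hence $\mathbb EN^k\le k!\,B^k$ with $B=Cn^{2d+1}$. It follows that $\mathbb Ee^{N/(2B)}\le2$, and so
$$\Pr\big(N>2B(2K+1)n\big)\le2e^{-(2K+1)n}.\tag{10}$$

**Step 4: all loss vectors and scales.** The set $Z_I(y,\delta)$ depends only on $(y_i)_{i\in I}$ modulo constants. If it is nonempty, we may normalize $y$ to lie in a fixed bounded box. This box has a $\delta^2/2$-net in the maximum norm with at most $C2^{2Kn}$ points. Replacing $y$ by a nearest net point increases the oscillation by at most $\delta^2$, so Step 1 at that net point covers $Z_I(y,\delta)$.

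By (10) and the Borel–Cantelli lemma, almost surely $N\le Cn^{2d+2}$ at all net points for all large $n$. A random constant absorbs the finitely many remaining $n$ and all $\delta\ge\frac12$. For any other $\delta$, round up to a power of two and subdivide the balls. ∎

We will combine this lemma with the following observation.

**Chain bound.** *If a finite sequence lies in $N$ balls of radius $\delta$, and consecutive points are within distance $\delta$, then its diameter is at most $3N\delta$.*

Indeed, the concentric balls of radius $3\delta/2$ cover the polygonal path through the sequence. Now project onto the line through any two of its points.

### A.3 Proof of Theorem 5.3

Fix losses as in Lemma A.1, and let $Q=\{\mathcal L\le v\}$. From now on, constants depend only on $\ell$, $L$ and $v$.

If $D=0$, then (6) gives $\theta_s=\theta_t$. Otherwise, for $s\le k<t$, (6) gives
$$\mu_k\le\sqrt{2D/L},\qquad\gamma(\theta_k)\le K\sqrt{2LD},\qquad\|\ell(\theta_k)-\ell(\theta_s)\|_\infty\le(2K+1)D.$$
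Take $\delta=C_2\sqrt D$ with $C_2$ large. Then $\theta_s,\dots,\theta_{t-1}$ lie in $Z_{[K]}(\ell(\theta_s),\delta)$, and every step up to $\theta_t$ has length at most $\delta$. Since $D$ is bounded, we may also arrange $\delta\ge D$. The chain bound gives $\|\theta_s-\theta_t\|\le C\Lambda(D)\delta$, which is (4).

The values $\mathcal L(\theta_t)$ converge, so (4) makes the run a Cauchy sequence. Its limit is stationary by Proposition 5.2. For $q>2$, (4) bounds $\|\theta_s-\theta_t\|^q$ by a constant multiple of $D$, and these bounds telescope. ∎

### A.4 Proof of Theorem 5.4

**Lemma A.2.** *Let $d\ge2K-3$. For almost all losses and every compact $Q$, there is $c>0$ such that*
$$\|G(\theta)\nu\|\ge c\|\nu\|\qquad\text{whenever }\theta\in Q,\ \gamma(\theta)\le c,\ \nu\perp\mathbf 1.\tag{11}$$

*Proof.* On the cube $m+[-\frac12,\frac12]^d$, write $G(\theta)=G_0(\theta)+\sigma A$. Here the columns of $A$ are the coefficients $a_{0,m}$ of $R_1,\dots,R_K$, and $G_0$ is Lipschitz and independent of $A$.

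The matrices of rank at most $K-2$ form a finite union of manifolds of dimension at most $(K-2)(d+2)$. If $G(\theta)$ is such a matrix $M$, then $\sigma A=M-G_0(\theta)$. These values form a Lipschitz image of a set of dimension at most $(K-2)(d+2)+d<Kd$, so they have measure zero. Hence almost surely $\operatorname{rank}G\ge K-1$ everywhere.

At a stationary point, $\ker G$ is then spanned by a vector in $\mathcal S$, so $G$ is injective on $\mathbf 1^\perp$. The maximum of $\gamma$ and the least singular value of $G|_{\mathbf 1^\perp}$ is therefore positive and continuous on $Q$. Take $c$ below its minimum. ∎

Fix losses satisfying Lemmas A.1 and A.2. Let $Q=\{\mathcal L\le v\}$ and $\rho_0=\min\{c,\frac1K,\frac1{16}\}$. We first relax the tolerance on the losses from $\delta^2$ to $\delta$.

**Lemma A.3.** *For all $I$, $y$ and $\delta>0$, the set*
$$\{\theta\in Q:\ \gamma_I(\theta)\le\delta,\ |\ell_i(\theta)-y_i|\le\delta\text{ for }i\in I\}$$
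*is covered by $C\Lambda(\delta)$ balls of radius $\delta$.*

*Proof.* For $\delta>c$ this follows from compactness. Let $\delta\le c$ and let $\theta$ belong to the set. Put $b_i=y_i-\ell_i(\theta)$ for $i\in I$, and $b_i=0$ otherwise.

By (11), the adjoint of $G(\theta)|_{\mathbf 1^\perp}$ has a right inverse of norm at most $1/c$. So there is $x$ with $\|x\|\le C\delta$ and $G(\theta)^\top x-b\in\mathbb R\mathbf 1$. Smoothness gives
$$\operatorname{osc}_I(\ell(\theta+x)-y)\le C\delta^2,\qquad\gamma_I(\theta+x)\le C\delta.$$
Apply Lemma A.1 at scale $C\delta$ on a fixed compact neighborhood of $Q$. Then enlarge the balls by $C\delta$ and subdivide them. ∎

The next lemma is the only place where the cap is used. It bounds how much a run can move between two visits to a small, nearly stationary region.

**Lemma A.4.** *Consider a capped run in $Q$. Let $s<t$ be times before it halts, and let $0<\rho\le\rho_0$. If $r_s\le\rho$ and $\|\theta_s-\theta_t\|\le\rho$, then, for every $i$,*
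$$E:=\sum_{k=s}^{t-1}\mu_k^2\le C\Lambda(\rho)^2\rho^2,\qquad \lambda_{i,s}\,|\ell_i(\theta_s)-\ell_i(\theta_t)|\le C\Lambda(\rho)^2\rho^2.$$

*Proof.* The mean loss is Lipschitz on $Q$, so it drops by at most $C\rho$ between $s$ and $t$. By (6),
$$\sum_{k=s}^{t-1}\|\ell(\theta_k)-\ell(\theta_{k+1})\|_\infty\le C\rho.\tag{12}$$
Take $\delta=C_3(\rho+\sqrt E)$ with $C_3\ge1$ large. For $s\le k<t$, each of $\mu_k$, $r_k$ and $\|\ell(\theta_k)-\ell(\theta_s)\|_\infty$ is then at most $\delta$. Lemma A.3 and the chain bound give $\|\theta_k-\theta_s\|\le C\Lambda(\rho)\delta$. Consequently,
$$\|G(\theta_s)(\lambda_k-\lambda_s)\|\le r_k+r_s+L\|\theta_k-\theta_s\|\le C\Lambda(\rho)\delta.$$
Applying (11) at $\theta_s$ yields $\|\lambda_k-\lambda_s\|_1\le C\Lambda(\rho)\delta$.

By (5), Claim 4.1 and the cap $L\mu_k\le r_k$,
$$\lambda_k^\top\big(\ell(\theta_k)-\ell(\theta_{k+1})\big)\ge\mu_kr_k-\tfrac L2\mu_k^2\ge\tfrac L2\mu_k^2.\tag{13}$$
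On the other hand, smoothness at $\theta_s$ gives
$$\lambda_s^\top\big(\ell(\theta_s)-\ell(\theta_t)\big)\le r_s\rho+\tfrac L2\rho^2\le C\rho^2.\tag{14}$$
Sum (13) over $k$, replace $\lambda_k$ by $\lambda_s$, and bound the resulting error by (12). Together with (14), this gives
$$E\le C\rho^2+C\Lambda(\rho)\,\rho\,(\rho+\sqrt E),$$
which proves the first bound.

By (5), the numbers $\ell_i(\theta_s)-\ell_i(\theta_t)+LE/2$ are nonnegative. By (14), their $\lambda_s$-weighted sum is at most $C\rho^2+LE/2$. Hence $\lambda_{i,s}|\ell_i(\theta_s)-\ell_i(\theta_t)|\le C\rho^2+LE$, which proves the second bound. ∎

*Proof of Theorem 5.4.* Fix $0<\varepsilon<\rho_0$, put $M=\Lambda(\varepsilon)$, and let
$$T_\varepsilon=\{t:\varepsilon/2<r_t\le\varepsilon\}.$$
This set is finite by Proposition 5.2. We count it by splitting it into clusters of shrinking diameter.

**Types.** For $t\in T_\varepsilon$, let $w_i$ be the least number of the form $2^j\varepsilon$, with $j\ge0$, that is at least $\lambda_{i,t}$. Then $w_i\le2$, and $\lambda_{i,t}>w_i/2$ whenever $w_i>\varepsilon$. Call $w$ the *type* of $t$. There are at most $(2+\log_2\frac1\varepsilon)^K$ types.

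Fix a type $w$ that occurs. A *$\rho$-cluster* is a set of times of this type whose iterates have diameter at most $\rho$. By compactness, the times of type $w$ split into at most $C$ many $\rho_0$-clusters.

**One refinement.** Let $Y$ be a nonempty $\rho$-cluster with $\varepsilon<\rho\le\rho_0$. Define
$$I=\{i:w_i\ge\rho\},\qquad\beta=\min_{i\in I}w_i,\qquad\eta=\max\big(\{\varepsilon\}\cup\{w_i:i\notin I\}\big),$$
and put $\rho'=\frac12\max\{\rho^2/\beta,\ \eta\}$. For $t\in Y$, the set $I$ contains the index of the largest entry of $\lambda_t$, and this entry is at least $1/K$. Also $\eta<\rho\le\beta$, so $\rho'\le\rho/2$.

Deleting the weights outside $I$ and renormalizing gives
$$\gamma_I(\theta_t)\le K(r_t+C\eta)\le C\eta\qquad(t\in Y).$$
With $s=\min Y$, Lemma A.4 and $\lambda_{i,s}>\beta/2$ give
$$|\ell_i(\theta_t)-\ell_i(\theta_s)|\le CM^2\rho^2/\beta\qquad(t\in Y,\ i\in I).$$
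Apply Lemma A.3 with $\delta=CM^2\rho'\ge\varepsilon$. The iterates of $Y$ lie in $CM$ balls of radius $\delta$. Subdividing these balls splits $Y$ into at most $CM^{2d+1}$ many $\rho'$-clusters.

**Number of refinements.** Start from $\rho_0$ and repeat until $\rho\le\varepsilon$. The set $I$ only grows, so it takes at most $K$ values. Suppose that $\rho'>\varepsilon$ and that $I$ is unchanged at $\rho'$. Then $\eta<\rho'$, which forces
$$\frac{\rho'}{2\beta}=\Big(\frac{\rho}{2\beta}\Big)^2 .$$
The ratio $\rho/(2\beta)$ lies in $(\varepsilon/4,1/2]$, so it can be squared at most $\log_2\log_2(4/\varepsilon)$ times in a row. There are therefore at most $K(1+\log_2\log_2(4/\varepsilon))$ refinements.

**Counting.** Let $Y$ be a final $\varepsilon$-cluster. Each $t\in Y$ has $\mu_t\ge\varepsilon/(2KL)$. Lemma A.4, applied to the first and last times of $Y$ with $\rho=\varepsilon$, gives $|Y|\le CM^2$. Altogether,
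$$|T_\varepsilon|\le C\big(2+\log_2\tfrac1\varepsilon\big)^K\,(CM^{2d+1})^{C\log\log(1/\varepsilon)}\,M^2\le\exp\!\big(C(\log\log\tfrac1\varepsilon)^2\big).$$

By Proposition 5.2, at most $C$ times have $r_t\ge\rho_0/2$. The other times with $r_t>\varepsilon$ lie in $O(\log\frac1\varepsilon)$ sets $T_{2^{-j}}$ with $\varepsilon<2^{-j}<\rho_0$. Since $\gamma(\theta_t)\le r_t$, the count in the theorem follows.

Finally, $r_t$ is bounded on $Q$, and so
$$\sum_t\mu_t\le\frac1L\sum_tr_t\le C+C\sum_{j\ge4}2^{-j}e^{C(\log j)^2}<\infty.\qquad∎$$

### A.5 Proof of Proposition 5.5

We use three standard facts (van den Dries, 1998). A definable set of positive measure has nonempty interior. A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^1$ on a dense open subset.

Write $A=(a_1,\dots,a_K)$ and fix a coordinate $j$. Consider the definable set of those $A$ for which $K+1$ stationary points have the same loss vector and distinct $j$-th coordinates. Suppose it has positive measure. On some open set we can then choose such points $\theta^k(A)$, and their common loss vector $y(A)$, as $C^1$ functions of $A$.

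Let $b\in\mathbb R^K$ be the $j$-th row of $A$. Differentiating $f(\theta^k)+A^\top\theta^k=y$ with respect to $b$ gives
$$G(\theta^k)^\top D_b\theta^k+\theta^k_j\,\mathrm{Id}_K=D_by .$$
Multiply on the left by $\lambda^\top$, where $\lambda\in\mathcal S$ and $G(\theta^k)\lambda=0$. This shows that $\theta_j^k$ is an eigenvalue of the $K\times K$ matrix $D_by$. That matrix cannot have $K+1$ distinct eigenvalues, a contradiction.

Thus, for almost every $A$, at most $K^d$ stationary points share a loss vector. By Proposition 5.2, a run has finitely many accumulation points. The run is bounded and its steps tend to zero, so its accumulation set is connected. That set is therefore a single point. ∎

## B. Details of the Examples

By Claim 4.1, the original update can be written as
$$\theta^+=\theta-\tau G\lambda,\qquad \tau=\frac1{KL}\sum_i\frac{p_i}{\lambda_i}=\frac1{KL}\sum_i\frac{g_i^\top G\lambda}{\|G\lambda\|^2}.\tag{15}$$
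All implied constants in this appendix are absolute.

### B.1 Proof of Proposition 6.1

We have $g_2-g_1=(2,0)+O(\kappa)$. Let $\nu(\theta)$ be the unit normal to this vector that is close to $(0,1)$, and put $z=\nu^\top g_1=\nu^\top g_2$. On $[-2,2]^2$,
$$z=h+O(\kappa),\qquad\nabla z=(0,1)+O(\kappa).$$
Let $P=[0.90,0.94]\times[-1,1]$. The point of least norm on the line through $g_1,g_2$ is $z\nu=G\lambda^*$, where $\lambda_1^*+\lambda_2^*=1$. On $P$,
$$\lambda_2^*=(1-x)/2+O(\kappa)\in[0.02,0.06],$$
and hence $\gamma=|z|$.

Suppose $\theta\in P$ and $0<|z|\le\kappa$. For any preference, both of the quantities
$$
\begin{aligned}
g_1^\top G\lambda&=z^2-\lambda_2^*(\lambda_2-\lambda_2^*)\|g_2-g_1\|^2,\\
g_2^\top G\lambda&=z^2+\lambda_1^*(\lambda_2-\lambda_2^*)\|g_2-g_1\|^2
\end{aligned}
$$
are positive. Therefore $\lambda=\lambda^*+O(z^2)$, $G\lambda=z\nu+O(z^2)$ and $\lambda_2\in[0.01,0.07]$.

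By (15), $\tau=\frac14(p_1/\lambda_1+p_2/\lambda_2)$ is bounded. It is less than $1$ at $p_2=0.01$ and greater than $3$ at $p_2=0.9$. Also,
$$z^+=z\,(1-\tau+O(\kappa)).$$
By continuity in $p$, every ratio $|z^+|/|z|\in[\frac12,\frac32]$ is attained when $\kappa$ is small.

Start at $x_0=0.92$, with $h_0$ chosen so that $z=\varepsilon_0$. Choose each preference so that $|z|=\varepsilon_{t+1}$ at the next iterate. It remains to check that the run stays in $P$.

The function $\ell_2-\ell_1=2x+O(\kappa)$ has gradient orthogonal to $\nu$, so it changes by $O(\varepsilon_t^2)$ at step $t$. Its total change is $O(\kappa^2)$. By induction, $x_t=0.92+O(\kappa)$ and $h_t=O(\kappa)$ for all $t$, as required. ∎

### B.2 Proof of Proposition 6.2

**The losses.** Let $\phi$ be the Huber function on $\mathbb R^2$, equal to $\frac12\|z\|^2$ for $\|z\|\le1$ and to $\|z\|-\frac12$ otherwise. For $\theta=(x,w,h)\in\mathbb R^2\times\mathbb R\times\mathbb R$, set
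$$H=\phi(x_1,2+w)+\phi(x_2,2-w)+\tfrac12\|x\|^2+h^2,\qquad \ell_i=H+b_i^\top x,$$
where $b_1=(-\frac12,0)$, $b_2=(0,-\frac12)$ and $b_3=(\frac{13}2,\frac{13}2)$. These losses are convex, semialgebraic, coercive and $2$-smooth. The vectors $b_i$ have mean $(2,2)$, and their triangle contains $0$ in its interior.

Write $m=x_1+x_2$. For a small constant $m_0$, consider the region
$$\Omega:\quad x_1,x_2>0,\quad m\le m_0,\quad \tfrac25\le x_1/x_2\le\tfrac52,\quad|w|\le1,\quad m^2\le|h|\le\tfrac54m^2 .$$
In $\Omega$ we have $\nabla_xH=O(m)$ and
$$\partial_wH=\frac{x_2^2}{2(2-w)^2}-\frac{x_1^2}{2(2+w)^2}+O(m^4).\tag{16}$$
Hence $\zeta:=(\partial_wH)^2+4h^2$ is of order $m^4$.

**The available steps.** Let $j\in\{1,2\}$ and $a\in[\frac14,\frac34]$, and let $e_j$ be the $j$-th unit vector of $\mathbb R^2$. For small $m_0$ there is a unique positive $\lambda\in\mathcal S$ with $\sum_i\lambda_ib_i=a\zeta e_j-\nabla_xH$. It satisfies
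$$G\lambda=(a\zeta e_j,\ \partial_wH,\ 2h),\qquad g_i^\top G\lambda=\zeta\big(1+a\,b_i^\top e_j+O(m)\big)>0.$$
By Claim 4.1(b), some preference produces this $\lambda$. Since $\|G\lambda\|^2=\zeta(1+a^2\zeta)$, (15) gives $\tau=\frac12+a+O(m)$. The update is
$$x^+=x-\tau a\zeta e_j,\qquad w^+=w-\tau\,\partial_wH,\qquad h^+=-(2a+O(m))\,h.$$
By continuity, we can choose $a$ so that $|h^+|=m^2$, and we always do so.

**The run.** Start in $\Omega$ with $x_1=2x_2$ and $w=0$. Use $j=1$ until $x_1/x_2\le\frac12$, then use $j=2$ until $x_1/x_2\ge2$, and keep alternating.

Each step lowers $x_j$ by an amount of order $m^4$. For small $m_0$, this preserves the conditions on $x$ and $h$ in $\Omega$. The coordinate $w$ moves by $O(m^2)$ per step. If $w\ge0.9$, then $\frac{2+w}{2-w}\ge\frac{29}{11}>\frac52$, so (16) is positive and $w$ decreases. The case $w\le-0.9$ is symmetric. Thus the run stays in $\Omega$.

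**Nonconvergence.** During a phase with $j=1$, the coordinate $x_2$ is constant, and $x_1$ falls by order $x_2^4$ per step. The phase therefore ends, and it contains at least $c\,x_2^{-3}$ consecutive steps with $x_1/x_2\le\frac23$.

Suppose that $w\ge-0.1$ throughout these steps. Then $\frac{2+w}{2-w}\ge\frac{19}{21}>\frac23$, and (16) gives $\partial_wH\ge c'x_2^2$. So $w$ would fall by at least $c''/x_2$, which exceeds $2$ for small $m_0$. This contradicts $|w|\le1$.

Hence $w<-0.1$ at some time in every phase with $j=1$. By symmetry, every phase with $j=2$ ends and contains a time with $w>0.1$. The run does not converge.

**Linear independence.** Suppose $G\nu=0$ at an iterate. Since $h\ne0$, the last coordinate gives $\sum_i\nu_i=0$. The first two coordinates then give $\sum_i\nu_ib_i=0$, so $\nu=0$. All accumulation points are stationary by Proposition 5.2. The linear independence assumption therefore holds. ∎
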